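# Bit-reversal Broadcast Scheduling Is Nearly Optimal in Very Unreliable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A broadcaster repeats a cycle in which each of $n$ frames, labelled by keys from an ordered universe, is sent once. A receiver starts at an arbitrary time, must be awake for every frame with a requested key, and learns only the keys of the frames it receives. Each reception succeeds independently with probability $p\in(0,1)$. We ask which order of the frames minimizes the expected number of wasted wake-ups.

Binary search with retries would need about $(\log_2 n)/p$ wake-ups. We show that, for each fixed $p$ and large $n$, every order needs more by a constant factor. For $p$ below an absolute constant and $n=2^k$, the optimum over randomized orders, for the worst start and request, is
$$\Big(\frac2p-\frac12+\Theta\big(p\ln\tfrac1p\big)\Big)\ln n\ \pm\ O\big(\tfrac1p\ln\tfrac1p\big).$$
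The bit-reversal order RBO attains this, up to the hidden constants, from every start. It does so on average over the position of the searched key, and for every request after a random rotation of the indexes. The previous bound for RBO had the leading term $(8\log_2 n)/p$. For every fixed $p$ we also place the optimal coefficient of $\log n$ between two elementary functions, which numerically differ by less than $1.7\%$.

## 1 Introduction

RBO [1, 2] is a protocol for broadcasting to battery powered receivers. The broadcaster sorts $n=2^k$ frames by their keys and transmits them cyclically in bit-reversal order. A receiver interested in the keys from $[\kappa',\kappa'']$ keeps the interval of indexes at which such keys may still be found, and sleeps while other indexes are transmitted. A wake-up for a frame with a key outside $[\kappa',\kappa'']$ is a *miss*.

One of the arguments for RBO is its tolerance of losses: there is no index path that has to be received, and any frame can take over the role of a lost one. If receptions succeed with probability $p$, the expected number of misses is at most $(8k+4)/p+2(1-p)/p^2$ [2].

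How much energy do the losses really cost, and would some other order handle them better? A receiver that could ask for a lost frame again would need about $(\log_2 n)/p$ wake-ups. Our receiver has to use whichever frame comes next in its interval. The broadcaster does not know which frames were lost, but it might try to arrange that the substitutes are good pivots too. We determine how far this is possible.

Throughout, each index is sent once per cycle, losses are independent, and $0<p<1$. Let $\mathrm{OPT}(n,p)$ be the least expected number of misses, for the worst start and request, that a randomized order can achieve (Section 2.1). Let
$$\alpha(p)=\frac{2\ln 2}{1+\ln\frac{4-p}{4-2p}},\qquad \beta(p)=\frac{(2-p)\ln(2-p)}{1-p}.$$
The results are as follows:

- For fixed $p$, every order needs at least $\alpha(p)(\log_2 n)/p-O_p(1)$ misses, even if the start is known and the position of the searched key is uniformly random (Theorem 1). The coefficient $1/p$ of binary search is not attainable for any $p<1$ (Corollary 1).
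- For sufficiently small $p$ and $n=2^k$, the optimal coefficient of $\ln n$ is $2/p-1/2+\Theta(p\ln\frac1p)$, and randomly rotated RBO has a coefficient of this form (Theorems 2 and 3, Corollary 2). A uniformly random order has coefficient $2/p$.
- For $p\le 1/2$, unmodified RBO has coefficient at most $2/p+O(\ln\frac1p)$ for every start and request (Theorem 3). As $p\to0$, this replaces the constant $8$ of [2] by $2\ln2=1.386\ldots$, which no order can improve.
- For fixed $p$, $\mathrm{OPT}(n,p)\le(\beta(p)+o(1))(\log_2 n)/p$ (Theorem 4).

The exact coefficient for fixed $p$ is not determined here.

### 1.1 Examples

The table lists the two bounds, rounded outwards.

| $p$ | $\to0$ | $0.25$ | $0.5$ | $0.75$ | $0.9$ |
|---|---|---|---|---|---|
| $\alpha(p)$ | $2\ln2$ | 1.296 | 1.201 | 1.098 | 1.032 |
| $\beta(p)$ | $2\ln2$ | 1.306 | 1.217 | 1.116 | 1.049 |

Numerically, $\beta/\alpha$ is largest near $p=0.8$, where it is about $1.016$. If half of the frames are lost, the optimum for large $n$ lies between $2.40\log_2n$ and $2.44\log_2n$. The bound of [2] is about $16\log_2 n$.

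Theorem 1 can also be read as a statement about search trees. Arrange $n$ keys in any order, keep each with probability $p$, and insert the kept ones into a binary search tree. The search path to a uniformly random one of the $n+1$ original gaps has expected length at least $\alpha(p)\log_2(pn/e)$. So for small $p$, no insertion order is noticeably better than a random one.

### 1.2 Related Work

RBO was introduced by Kik [1], who reported simulations with losses and then proved the bound quoted above [2]. For the reliable network, Kik, Gębala and Kutyłowski [3] bounded the number of misses by $2k+3$. I know of no earlier lower bound for arbitrary orders with losses beyond the information-theoretic one.

The value $2\ln n$ for a random insertion order is classical [4]. Manthey and Reischuk [5] studied the height of search trees when an adversarial sequence is perturbed, among other ways by random deletions. Corsini, Dubach and Féray [6] conjectured that samples from a fixed permuton never give asymptotically lower trees than uniform permutations. Theorem 1 is similar in spirit, but it concerns the mean depth and allows the order to depend on $n$ and $p$.

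Bit-reversal is the van der Corput sequence (see the survey [7]). The estimates in Section 2.2 use standard techniques for its discrepancy; see also [8] and the references there. Lemma 7 adapts the orthogonal function method of Roth [9], and the term $p\ln\frac1p$ comes from his lower bound on $L^2$ discrepancy. Random rotation is the device of Cranley and Patterson [10]. The schedule in Section 5 borrows from the distributed indexing of Imielinski, Viswanathan and Badrinath [11] the idea of sending a path of an index tree before each portion of data.

## 2 Notation and preliminaries

We write $[[a,b]]=[a,b]\cap\mathbb Z$ and
$$q=1-p,\qquad \theta=-\ln q,\qquad \Lambda=\ln\frac2p,\qquad \gamma=\frac12+\frac1{1+q}.$$
Note that $\theta\ge 2p/(2-p)\ge p$, and that $\theta\le2p$ for $p\le1/2$. The entropy $H$ is measured in nats. By $\operatorname{bit}_j(u)$ we denote the $j$th binary digit of $u$, and by $\operatorname{rev}_k(u)$ the $k$-bit reversal of $u\bmod 2^k$. Hidden constants are absolute, except in $O_p$ and in Section 5.

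### 2.1 The description of the protocol

The keys are real numbers $\kappa_0\le\dots\le\kappa_{n-1}$. A *schedule* is a permutation $\pi$ of $[[0,n-1]]$, extended periodically. In slot $t$ the frame with index $\pi(t)$ is sent. RBO is the schedule $\operatorname{rev}_k$. Each slot is *clear* with probability $p$, independently of everything else.

The receiver starts in slot $s$ with $\mathrm{lb}=0$ and $\mathrm{ub}=n-1$, and follows the protocol of [2]:

- It wakes up in slot $t$ if $\mathrm{lb}\le\pi(t)\le\mathrm{ub}$.
- If this slot is clear, it receives $\kappa=\kappa_{\pi(t)}$. It then sets $\mathrm{lb}=\pi(t)+1$ if $\kappa<\kappa'$, sets $\mathrm{ub}=\pi(t)-1$ if $\kappa>\kappa''$, and reports the frame otherwise.

A *randomized schedule* is drawn once and is known to the receiver. The keys, the start and the request do not depend on the draw. $\mathrm{OPT}(n,p)$ is the minimum, over randomized schedules, of the maximum, over keys, starts and requests, of the expected number of misses in the whole execution.

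The slots $[[s,s+n-1]]$ form the *first cycle*. For $y\in[[0,n]]$, the *gap* $y$ is the place between the indexes $y-1$ and $y$. For $t$ in the first cycle, let $N_t(y)$ be the number of indexes among $\pi(s),\dots,\pi(t-1)$ that lie between the gap $y$ and $\pi(t)$. With sums over the first cycle, let
$$M^+(y)=\sum_{t:\,\pi(t)\ge y}q^{N_t(y)},\qquad M^-(y)=\sum_{t:\,\pi(t)<y}q^{N_t(y)},$$
$$M(\pi,s)=\frac1{n+1}\sum_{y=0}^n\big(M^-(y)+M^+(y)\big).$$

**Lemma 1.** *Let $y'$ be the number of keys smaller than $\kappa'$, and $y''$ the number of keys not greater than $\kappa''$. The expected number of misses is $M^-(y')+M^+(y'')$ in the first cycle, and at most $2\Lambda/p$ afterwards.*

*Proof.* The receiver wakes up for an index $x\ge y''$ if and only if no earlier slot since $s$ with an index in $[[y'',x]]$ was clear. The other side is symmetric. This gives the first claim. In cycle $j+1$, the $i$th index on either side causes a miss with probability at most $q^{ij}$, and
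$$\sum_{i,j\ge1}q^{ij}=\sum_{j\ge1}\frac1{e^{\theta j}-1}\le\sum_{j\ge1}\frac{e^{-\theta j/2}}{\theta j}=\frac{-\ln(1-\sqrt q)}\theta\le\frac\Lambda p.\qquad\square$$

Thus $M(\pi,s)$ is the first-cycle cost of searching for an absent key in a uniformly random gap. In particular, $\mathrm{OPT}(n,p)\ge\min_\pi M(\pi,0)$. The next lemma shows that lower bounds on $M$ also apply to other receivers.

**Lemma 2.** *Consider a receiver that knows the schedule and whose only information on the keys consists of the keys it has received. Suppose that, for all keys and all losses, it is awake whenever a requested key is sent. Then it is awake whenever the above protocol makes a miss.*

*Proof.* Suppose that the protocol wakes up for $x\ge y''$. Then no frame with an index in $[[y'',x]]$ can have been received. Replace the keys of these frames by $\kappa''$. The sequence stays sorted, the observations so far are the same, and the frame $x$ is now requested. The other side is symmetric. $\square$

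For upper bounds we arrange the indexes on a circle, identifying the gaps $0$ and $n$. Let $N_t^+(y)$ and $N_t^-(y)$ count the indexes among $\pi(s),\dots,\pi(t-1)$ that are met on the way from $y$ to $\pi(t)$, going upwards and downwards respectively. Let
$$M^\circ(\pi,s)=\frac1n\sum_{y=0}^{n-1}\ \sum_{t=s}^{s+n-1}\big(q^{N_t^+(y)}+q^{N^-_t(y)}\big).$$
The *random rotation* of $\pi$ is the schedule $(\pi(t)+\omega)\bmod n$, with $\omega$ uniform in $[[0,n-1]]$.

**Lemma 3.** *$M(\pi,s)\le M^\circ(\pi,s)$. For every request, the random rotation of $\pi$ has at most $M^\circ(\pi,s)$ expected misses in the first cycle.*

*Proof.* $M^\pm(y)$ consists of some of the terms of $\sum_tq^{N_t^\pm(y)}$. Together with $M^-(0)=M^+(n)=0$, this gives the first claim. After the rotation, the gaps $y'$ and $y''$ play the roles of $y'-\omega$ and $y''-\omega$, each of which is uniform on the circle. $\square$

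### 2.2 Blocks of time slots in RBO

Let $n=2^k$ and $x_t=\operatorname{rev}_k(t)/n$. For $\rho\in[[1,n]]$, let $S_\rho=\{x_s,\dots,x_{s+\rho-1}\}+\mathbb Z$. For $h\ge0$ define
$$D_\rho(x,h)=|S_\rho\cap(x,x+h]|-\rho h,$$
and for $h<0$ let $D_\rho(x,h)=-D_\rho(x+h,-h)$. This function has period $1$ in $h$.

**Lemma 4.** *For every start $s$:*

*a) $D_\rho(x,h)=O(\ln(2+\rho|h|))$.*

*b) If $R$ and $a$ are powers of two with $1\le R\le n/2$ and $a\ge1/R$, then*
$$\sum_{\rho=R}^{2R-1}\int_{-a}^aD_\rho(x_{s+\rho},h)^2\,dh=O(Ra\ln(2Ra)).$$

*Proof.* Let $\sigma(v)=\frac12-(v-\lfloor v\rfloor)$ and $u^{(j)}=2^j\lfloor u/2^j\rfloor$. A *block* of size $2^j\le n$ consists of $2^j$ consecutive slots starting at a multiple $u$ of $2^j$. Modulo $1$, its points form the coset $x_u+2^{-j}\mathbb Z$. Hence its contribution to $D_\rho(x,h)$ is $\sigma(2^j(x+h-x_u))-\sigma(2^j(x-x_u))$.

Let $2^r\le\rho<2^{r+1}$, $t=s+\rho$, $0\le l\le r$ and $|h|\le2^{-l}$. In terms of indicator functions of sets of slots,
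$$[s,t)=[s^{(r)},t^{(r)})+[t^{(r)},t)-[s^{(r)},s).$$
The first term consists of at most two blocks. For $u\in\{s,t\}$, the set $[u^{(r)},u)$ consists of the blocks $[u^{(j+1)},u^{(j)})$ with $l\le j<r$ and $\operatorname{bit}_j(u)=1$, and of a part of one block of size $2^l$. This part contributes $O(1)$, since $|h|\le 2^{-l}$. So with
$$G_u(x)=\sum_{j=l}^{r-1}\operatorname{bit}_j(u)\,\sigma\big(2^j(x-x_{u^{(j+1)}})\big)$$
we have
$$D_\rho(x,h)=G_t(x+h)-G_t(x)-G_s(x+h)+G_s(x)+O(1).\tag{1}$$

a) By periodicity assume $|h|\le1$, and take the largest admissible $l$. Then $l=r$ or $2^{r-l}<2\rho|h|$, and $|G_u|\le r-l$.

b) By periodicity assume $a=2^{-l}\le1$, and let $R=2^r$. If $\operatorname{bit}_j(t)=1$, then $2^j(x_t-x_{t^{(j+1)}})\equiv\frac12\pmod 1$. Hence $G_t(x_t)=0$.

Next, take any probability measure on $\mathbb R/\mathbb Z$ that is invariant under the shift by $2^{-r}$. We use Hermite's identity $\sum_{i=0}^{d-1}\sigma(v+i/d)=\sigma(dv)$. For $j\le j'<r$, averaging over the shifts by multiples of $2^{-j'}$ preserves the term $j'$ of $G_u$, and makes the term $j$ at most $2^{j-j'}/2$ in absolute value. So the mean of $G_u^2$ is at most $\sum_{j,j'}2^{-|j-j'|}/4\le r-l$.

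Since $G_u$ has period $a$, the Lebesgue measure gives $\int_{-a}^aG_u(x+h)^2dh\le2a(r-l)$. The slots $[[s+R,s+2R-1]]$ are covered by two blocks of size $R$. The uniform measures on their points give $\sum_tG_s(x_t)^2\le2R(r-l)$. Now b) follows from (1). $\square$

## 3 The analysis of the receiver's process for an arbitrary schedule

**Theorem 1.** *For every schedule, every start, every $p\in(0,1)$, and every random gap $Y$ independent of the losses,*
$$E\big[M^-(Y)+M^+(Y)\big]\ge\frac{2\,\big(H(Y)-\ln(e/p)\big)}{p\,(1+\ln\gamma)}.$$
*In particular, $M(\pi,s)\ge\frac{\alpha(p)}p\log_2\frac{p(n+1)}e$.*

*Proof.* We measure the progress of the receiver by the sum of the entropies of its two bounds, each taken separately. Lemma 5 shows that this sum grows slowly. By continuity we may assume that every gap has positive probability.

Call the integers outside $[[0,n-1]]$ *virtual* indexes. Treat them as sent before the start, each in a slot that is clear with probability $p$, independently. At any moment of the first cycle, let $U$ be the smallest index $\ge Y$, and $V$ the largest index $<Y$, sent so far in a clear slot. The receiver wakes up for the next index $x$ exactly when $V<x<U$. Let
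$$\Phi=H(U)+H(V).$$
Let $\Gamma$ be independent of $Y$, with $P(\Gamma=i)=pq^i$ for $i\ge0$. Initially $U$ is distributed as $n+\Gamma$, and $H(\Gamma)\le\ln(e/p)$. After the first cycle $U$ is distributed as $Y+\Gamma$, whose entropy is at least $H(Y)$. The same holds for $V$. So $\Phi$ grows in total by at least $2(H(Y)-\ln(e/p))$.

Consider one slot, with index $x$. In the state before this slot, let
$$A=P(Y\le x<U),\qquad B=P(V<x<Y).$$
Both are positive, and $A+B$ is the probability of a wake-up. Let $z_0<z_1<\dots$ be the indexes above $x$ sent earlier, including the virtual ones. Put $z_{-1}=x$ and $w_i=P(z_{i-1}<Y\le z_i)$. Then
$$B=\sum_{i\ge0}q^iw_i,\qquad P(U=z_i)=p\,b_i,\quad\text{where } b_i=q^iA+\sum_{j=0}^iq^{i-j}w_j.\tag{2}$$
Let $\bar b_i=b_i-pq^iA/2$ and $u_i=\bar b_i/(\gamma A)$. Summing geometric series gives $\sum_ipq^ib_i=(A+B)/(1+q)$. Hence
$$\sum_ipq^i\,\bar b_i=\frac A2+\frac B{1+q},\qquad\sum_ipq^iu_i=1+\frac{B-A}{(1+q)\gamma A}.\tag{3}$$
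Define $u_i'$ in the same way from the indexes below $x$, with $A$ and $B$ exchanged. Let $\varphi(u)=u-1-\ln u\ge0$. The *defect* of the slot is
$$\delta=A\sum_ipq^i\varphi(u_i)+B\sum_ipq^i\varphi(u'_i).$$

**Lemma 5.** *In this slot, $\Phi$ grows by at most $p(1+\ln\gamma)(A+B)-p\delta$.*

*Proof.* The slot moves the probability $d_i=p^2q^iA$ from the value $U=z_i$ to the new value $U=x$, and $\sum_id_i=pA$. With $\eta(v)=v\ln v$, the growth of $H(U)$ is
$$-\eta(pA)+\sum_i\big(\eta(pb_i)-\eta(pb_i-d_i)\big).\tag{4}$$
Since $\eta'$ is concave, the $i$th term of the sum is at most $d_i\,\eta'(p\bar b_i)$. So (4) is at most
$$\sum_id_i\Big(1+\ln\frac{\bar b_i}A\Big)=pA\sum_ipq^i\big(1+\ln\gamma+(u_i-1)-\varphi(u_i)\big).$$
By (3), the terms $u_i-1$ contribute $p(B-A)/((1+q)\gamma)$. This cancels against the corresponding contribution for $H(V)$. $\square$

Summing over the first cycle, we obtain
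$$p(1+\ln\gamma)\,E\big[M^-(Y)+M^+(Y)\big]\ge2\big(H(Y)-\ln(e/p)\big)+p\sum_{\text{slots}}\delta.\tag{5}$$
The defects are nonnegative, so the theorem follows. $\square$

We have $\alpha(p)>1$ only for $p<0.97\ldots$. A small refinement covers all $p$.

**Corollary 1.** *For every $p\in(0,1)$ there is $\varepsilon_p>0$ such that, for all $n$, $\pi$ and $s$,*
$$M(\pi,s)\ge\frac{1+\varepsilon_p}p\log_2\frac{p(n+1)}e.$$

*Proof.* Let $\psi(\lambda)=\ln\frac{\sinh(\lambda/2)}{\lambda/2}\ge0$. For $\lambda,d>0$, the concave function $v\mapsto\eta(v)-\eta(v-d)-\lambda v$ has maximum $d\ln\frac d{e^\lambda-1}$. Equivalently,
$$\eta(v)-\eta(v-d)\le\lambda(v-d/2)+d\ln(d/\lambda)-d\,\psi(\lambda).$$
Apply this to the $i$th term of (4) with $\lambda=pq^i\ln2$, and drop $\psi$ for $i>0$. Do the same for $V$. By (3), $\Phi$ grows by at most $pf(p)(A+B)$, where
$$f(p)=\gamma\ln2-\ln\ln2-p\,\psi(p\ln2).$$
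We have $f(0)>0$ and $f(1)=2\ln2$. From $\psi'(\lambda)\le\lambda/12$ we get $f'(p)\ge\frac14\ln2-\frac18\ln^22>0$. So we may take $1+\varepsilon_p=2\ln2/f(p)$. $\square$

### 3.1 Very unreliable network

For small $p$,
$$\frac2{p(1+\ln\gamma)}=\frac2p-\frac12+O(p).\tag{6}$$
The defect of a slot is small only if the earlier indexes around it are almost equally spaced. A growing set cannot stay equally spaced, and this gives one more term.

**Theorem 2.** *There are absolute constants $c>0$ and $p_0\in(0,1/2]$ such that, for all $p\le p_0$ and all $n$, $\pi$ and $s$,*
$$M(\pi,s)\ge\Big(\frac2p-\frac12+c\,p\Lambda\Big)\ln n-O(\Lambda/p).$$

*Proof.* We prove Lemmas 6 and 7, and then use them to bound the sum of the defects in (5).

Let $Y$ be uniform. Place each index $z$ at the point $\xi(z)=P(Y\le z)$. The real indexes are then equally spaced in $(0,1)$, and the virtual ones lie at $0$ and $1$. For a slot of the first cycle, the *earlier points* are the points of the real indexes sent since the start and before that slot. Let $F(v)$ be the number of earlier points not exceeding $v$. Let $W=\lceil1/p\rceil$. Dyadic intervals are half-open subintervals of $[0,1)$, and $3J$ is the interval whose middle third is $J$.

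**Lemma 6.** *There is an absolute $\varepsilon>0$ such that the following holds for sufficiently small $p$. Consider a slot with index $x$ and defect $\delta$. Let $J\ni\xi(x)$ be a dyadic interval of length $\ell$ that contains fewer than $W$ earlier points, while its parent contains at least $W$. If $\delta\le\varepsilon\ell$, then $3J$ contains at most $100W$ earlier points and, for some affine function $f$,*
$$\int_{3J}(F-f)^2=O(\delta/p^2+\ell).$$

*Proof.* **Step 1: $A$ and $B$ are comparable.** $A+B$ is the integral over $v\in(0,1)$ of $q$ raised to the number of earlier points between $v$ and $\xi(x)$. So $A+B\ge\ell q^{W-1}\ge\ell/4$. Apply Jensen's inequality and (3) on the side of the larger of $A$ and $B$. Since $\varphi(1-v)\ge v^2/2$ for $0\le v<1$, and $(1+q)\gamma\le2$, we get
$$(A-B)^2\le8\delta\max(A,B).\tag{7}$$
For small $\varepsilon$, this gives $\min(A,B)\ge\frac12\max(A,B)\ge\ell/16$.

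**Step 2: the $b_i$ are nearly constant.** Let $I=\lceil100/p\rceil$ and $e_i=b_i/A-1$, so that $u_i=(1+e_i+O(p))/(1+O(p))$. We claim that $|e_i|\le0.1$ for $i\le I$.

By (2), $b_{i+1}\ge qb_i$ and $b_i\ge q^iA$. Let $g=\lfloor1/(50p)\rfloor$, so that $q^g\ge0.98$. If $e_i>0.1$, then $e_j>0.05$ for all $j\in[[i,i+g]]$. If $e_i<-0.1$, then $i>g$ and $e_j<-0.05$ for all $j\in[[i-g,i]]$. In both cases $q^j\varphi(u_j)$ is bounded below by an absolute constant for $g+1$ values of $j$. Then $\delta=\Omega(A)=\Omega(\ell)$, which is impossible for small $\varepsilon$. This proves the claim.

Consequently $q^i\varphi(u_i)=\Omega((u_i-1)^2)$ for $i\le I$, and
$$p\sum_{i\le I}e_i^2=O(\delta/A+p^2).$$

**Step 3: the points are nearly equally spaced.** By (2), $w_0=b_0-A$ and $w_i=b_i-qb_{i-1}$. Summing, we get
$$\xi(z_i)-\xi(x)=pA\,(i+a_i),\qquad\text{where } a_i=\frac{e_i}p+\sum_{j<i}e_j.$$
For $i\le I$ we have $|a_i|\le0.1(1/p+i)\le I$. By Young's inequality for convolutions,
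$$\sum_{i\le I}a_i^2\le\Big(\frac1p+I\Big)^2\sum_{i\le I}e_i^2=O\Big(\frac\delta{p^3A}+\frac1p\Big).\tag{8}$$
For $I/2\le i\le I$, the distance $\xi(z_i)-\xi(x)$ is at least $44.9A>2\ell$. So at most $50W$ of the $z_i$ lie within distance $2\ell$ of $\xi(x)$, and none of those is virtual. The same holds on the left. This gives the first assertion.

On one side of $\xi(x)$, say the right one, there are at least $W/2$ earlier points within distance $2\ell$. Taking $i=\lceil W/2\rceil-1$ gives $2\ell\ge A(0.9pi-0.1)\ge A/4$. Thus both $A$ and $B$ are $\Theta(\ell)$.

**Step 4: the counting function.** Let $Z(v)=|\{i:i+a_i\le v\}|-v$. This function starts at $Z(0)=0$, has slope $-1$, and at the $i$th point jumps from $-a_i$ to $1-a_i$. (Coinciding points jump one after another.) Hence
$$\int_0^{m+a_m}Z^2=\sum_{i<m}\Big(a_i^2-a_i+\frac13\Big)+\frac{a_m^3}3.$$
Choose $m\in[[I/2,I]]$ with the least $|a_m|$. Then $|a_m|^3\le Ia_m^2\le2\sum_{i\le I}a_i^2$. Multiply by the scale factor $pA$ and use (8). On $[\xi(x),\xi(x)+2\ell]$, the squared $L^2$ distance of $F$ from the line through $(\xi(x),F(\xi(x)))$ with slope $1/(pA)$ is then $O(\delta/p^2+\ell)$.

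The same holds on the left with slope $1/(pB)$. By (7), replacing this slope by $1/(pA)$ adds $O(\ell^3p^{-2}(1/A-1/B)^2)=O(\delta/p^2)$. $\square$

**Lemma 7.** *Let $K\ge2$, and let $T_1\subset\dots\subset T_K\subset[0,1)$ satisfy $|T_K|\le200K$. Suppose that each $T_{i+1}\setminus T_i$ meets $[1/3,2/3]$. Let $F_i(v)=|T_i\cap[0,v]|$. Then for any affine functions $f_i$,*
$$\sum_{i=1}^K\int_0^1(F_i-f_i)^2=\Omega(K\ln K).$$

*Proof.* We may take $f_i$ to be the orthogonal projection of $F_i$ on the affine functions. Its slope is $6\sum_{z\in T_i}z(1-z)$, which grows by at least $1$ with each $i$.

Let $d\le K/2$ be a power of two. Consider the pairs $(i,Q)$, where $i\le K-d$ and $Q$ is a dyadic interval of length $1/(1024d)$. There are at least $512Kd$ pairs. For at most $200Kd$ of them, $Q$ meets $T_{i+d}\setminus T_i$. For each of the others, $F_{i+d}-F_i$ is constant on $Q$. If $\chi_Q$ is the $L^2$-normalized Haar function of $Q$, it follows that
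$$\big|\langle F_{i+d}-f_{i+d},\chi_Q\rangle-\langle F_i-f_i,\chi_Q\rangle\big|\ge d\,|Q|^{3/2}/4.$$
Hence, for the intervals $Q$ of this length,
$$\sum_i\sum_Q\langle F_i-f_i,\chi_Q\rangle^2=\Omega(Kd\cdot d^2|Q|^3)=\Omega(K).$$
There are $\lfloor\log_2K\rfloor$ values of $d$, and Bessel's inequality completes the proof. $\square$

Take a dyadic interval whose halves have length $\ell\ge(W+2)/(n+1)$. Each half gets at least $W$ points during the first cycle. When the whole interval gets its $W$th point, one half $J$ has at most $W/2$ points. Consider the following slots whose points lie in $J$, until $J$ has $W$ points. Their number $K$ lies in $[W/2,W]$, and each satisfies the assumptions of Lemma 6 about $J$.

We claim that the defects of these $K$ slots add up to $\Omega(\ell p\Lambda)$. This is clear if one of them exceeds $\varepsilon\ell$. Otherwise Lemma 6 applies to all of them. Lemma 7, applied to their sets of earlier points in $3J$, then gives
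$$\sum(\delta/p^2+\ell)=\Omega(\ell K\ln K).$$
For small $p$, this implies $\sum\delta=\Omega(p^2\ell K\ln K)=\Omega(\ell p\Lambda)$.

No slot is used twice, because $J$ is the largest dyadic interval that contains the point of the slot and fewer than $W$ earlier points. For each $\ell$ there are $1/(2\ell)$ parent intervals, and there are at least $\log_2n-O(\Lambda)$ values of $\ell$. So the sum of all defects is $\Omega(p\Lambda)(\ln n-O(\Lambda))$. The theorem follows from (5) and (6), since for small $p$ the term $\Omega(p\Lambda)$ absorbs $O(p)$. $\square$

## 4 The analysis of the receiver's process for RBO

**Theorem 3.** *Let $n=2^k$ and $p\le1/2$. For every start $s$:*

*a) $M^\circ(\operatorname{rev}_k,s)\le\big(\frac2p-\frac12+O(p\Lambda)\big)\ln n+O(1/p)$.*

*b) For every request, the expected number of misses in the whole execution of RBO is at most $\big(\frac2p+O(\Lambda)\big)\ln n+O(\Lambda/p)$.*

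*Proof.* a) Let $\Delta_\rho(h)=\operatorname{sgn}(h)\,D_\rho(x_{s+\rho},h)$. For almost every $h$, there are $\rho|h|+\Delta_\rho(h)$ points of $S_\rho$ between $x_{s+\rho}$ and $x_{s+\rho}+h$. So the slot $s+\rho$ contributes to $M^\circ$ the amount
$$\int_{-1}^1e^{-\theta\rho|h|}\,e^{-\theta\Delta_\rho(h)}\,dh.$$
Let $R_0\ge 2$ be the power of two in $[1/\theta,2/\theta)$. The slots with $\rho<R_0$ contribute $O(1/p)$ in total, so we may assume $R_0<n$.

For the other slots, extend the integral to $\mathbb R$ and use $e^{-v}\le1-v+v^2e^{|v|}$. By Lemma 4a, $\theta|\Delta_\rho(h)|\le\theta\rho|h|/2+O(1)$. The contribution is therefore at most $2/(\theta\rho)+P_\rho+O(Q_\rho)$, where
$$P_\rho=-\theta\int_{\mathbb R}e^{-\theta\rho|h|}\Delta_\rho(h)\,dh,\qquad Q_\rho=\theta^2\int_{\mathbb R}e^{-\theta\rho|h|/2}\Delta_\rho(h)^2\,dh.$$

*The terms $P_\rho$.* Integrating the contribution of each point of $S_\rho$ separately gives
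$$P_\rho=\frac2{\theta\rho}-\frac1\rho\sum_{z\in S_\rho}e^{-\theta\rho|z-x_{s+\rho}|}.$$
For $\nu\in2\pi\mathbb Z$ (here $\pi=3.14\ldots$), let
$$\widehat S_\rho(\nu)=\sum_{j<\rho}e^{\mathrm i\nu x_{s+j}},\qquad c_\rho(\nu)=\frac{2\theta}{\theta^2\rho^2+\nu^2}.$$
Apply Poisson summation. The term $\nu=0$ cancels $2/(\theta\rho)$, and we are left with
$$P_\rho=-\sum_{\nu\ne0}c_\rho(\nu)\operatorname{Re}\big(\widehat S_\rho(\nu)e^{-\mathrm i\nu x_{s+\rho}}\big)=\frac12\sum_{\nu\ne0}c_\rho(\nu)\big(1+|\widehat S_\rho(\nu)|^2-|\widehat S_{\rho+1}(\nu)|^2\big).$$
Comparison with an integral gives $\sum_{\nu\ne0}c_\rho(\nu)\le1/\rho$. Since $c_\rho(\nu)$ decreases with $\rho$, summation by parts gives
$$\sum_{\rho=R_0}^{n-1}P_\rho\le\sum_{\rho=R_0}^{n-1}\frac1{2\rho}+\frac12\sum_{\nu\ne0}c_{R_0}(\nu)\,R_0^2\le\frac{\ln n+R_0}2.$$

*The terms $Q_\rho$.* Let $R\in[R_0,n/2]$ be a power of two. Cut the range of $|h|$ at the points $2^jR_0/R$, $j\ge0$. By Lemma 4b,
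$$\sum_{\rho=R}^{2R-1}Q_\rho=O(\theta^2)\sum_{j\ge0}e^{-2^{j-2}}\,2^jR_0\ln(2^{j+1}R_0)=O(p\Lambda).$$
There are at most $k$ values of $R$.

Altogether, $M^\circ\le(2/\theta+1/2+O(p\Lambda))\ln n+O(1/p)$. It remains to note that $2/\theta\le2/p-1$.

b) By Lemma 1, it suffices to bound $M^+(y)$ and $M^-(y)$ for each gap $y$. We treat $M^+$; the other case is the same with the direction reversed. Let
$$h_\rho=\big(x_{s+\rho}-(y-\tfrac12)/n\big)\bmod1\ \ge\ 1/(2n).$$
By Lemma 4a,
$$N^+_{s+\rho}(y)\ge\rho h_\rho-O(\ln(2+\rho h_\rho))\ge q\rho h_\rho-O(\Lambda).$$
With $\vartheta=q\theta$, this gives
$$M^+(y)\le1+(1+O(p\Lambda))\sum_{\rho=1}^{n-1}e^{-\vartheta\rho h_\rho}.$$

Compare the counting measure of the points $(\rho,h_\rho)$ with the Lebesgue measure on $[1,n]\times[1/(2n),1]$. By Lemma 4a, their values on $(0,a]\times(0,b]$ differ by $O(\ln(2+ab))$. Both values vanish unless $a\ge1$ and $b\ge1/(2n)$. We have
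$$e^{-\vartheta\rho h}=\int_\rho^\infty\!\!\int_h^\infty\vartheta(\vartheta ab-1)e^{-\vartheta ab}\,db\,da.$$
Substitute $v=\vartheta ab$. The integrals of $e^{-\vartheta\rho h}$ with respect to the two measures then differ by
$$O\Big(\int_0^\infty|v-1|\,e^{-v}\ln(2+v/\vartheta)\,\ln(2+2nv/\vartheta)\,dv\Big)=O\big(\Lambda(\Lambda+\ln n)\big).$$
The Lebesgue integral is at most $(\ln n)/\vartheta\le(1/p+2)\ln n$. Hence $M^+(y)\le(1/p+O(\Lambda))\ln n+O(\Lambda^2)$, and $\Lambda^2=O(\Lambda/p)$. $\square$

**Corollary 2.** *There are absolute constants $c,C>0$ such that, for $p\le p_0$ and $n=2^k$, each of the following quantities lies between*
$$\Big(\frac2p-\frac12+c\,p\Lambda\Big)\ln n-\frac{C\Lambda}p\qquad\text{and}\qquad\Big(\frac2p-\frac12+C\,p\Lambda\Big)\ln n+\frac{C\Lambda}p:$$

- *$\mathrm{OPT}(n,p)$;*
- *the expected number of misses of randomly rotated RBO, for the worst start and request;*
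- *the expected number of misses of RBO, for any start and an absent key in a uniformly random gap.*

*Proof.* The lower bounds follow from Theorem 2. The upper bounds follow from Theorem 3a and Lemmas 1 and 3. $\square$

## 5 A schedule for arbitrary $p$

In this section $p$ is fixed, $n$ is large, and hidden constants may depend on $p$.

**Theorem 4.** *For every fixed $p\in(0,1)$,*
$$\frac{\alpha(p)}p\log_2n-O(1)\ \le\ \mathrm{OPT}(n,p)\ \le\ \frac{\beta(p)}p\log_2n+O\big((\log n)^{2/3}\big).$$

*Proof.* The lower bound is Theorem 1. For the upper bound we construct a random schedule and estimate the expectation of $M^\circ$. By Lemmas 1 and 3, this is enough.

Let $b=\lceil(\log_2n)^{1/3}\rceil$, $m=2^b$ and $L=\lfloor\log_mn\rfloor-3$. Take the complete $m$-ary tree of depth $L$, with the children of each node numbered $0,\dots,m-1$. Lay out the indexes along this tree from left to right, as follows:

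- A node of depth $j<L$ has *clusters* $1,\dots,m-1$, each consisting of $m^{L-j}$ consecutive indexes. Cluster $i$ lies between the subtrees of the children $i-1$ and $i$.
- The remaining indexes are divided among the leaves as equally as possible. A leaf has at most $m^4$ of them.

The cycle consists of $m^L$ *rounds*. The round with number $d_1+d_2m+\dots+d_Lm^{L-1}$ visits the path from the root through the children $d_1,\dots,d_L$. At each internal node it sends a *packet*, made of one index from each cluster of that node. Within a packet the clusters are sorted by the largest power of two dividing their numbers, in decreasing order, with ties in random order. Thus a packet has $b$ *levels*. The last packet of the round consists of the indexes of the leaf, in random order.

The indexes of a cluster are used in the following order. They are permuted at random and cut into *runs* of length $m$. Each run is then rearranged as: smallest, largest, second smallest, second largest, and so on.

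Finally, the cycle is shifted in time by a uniformly random amount. So we may regard the start as uniform and independent of the other choices.

For a fixed gap $y$ and a fixed start, the *cost* of a set of slots is the expected sum of their terms $q^{N_t^\pm(y)}$. The terms that occur in $M^\pm(y)$ are *direct*, and the others are *wrapping*. Ignoring some earlier slots in $N_t^\pm$ can only increase a cost.

**Lemma 8.**

*a) A packet, or a contiguous part of it, costs $O(b^2)$.*

*b) If $y$ lies in the subtree of a child of $v$, the direct cost of a complete packet of $v$ is at most $b\beta(p)/p$.*

*c) If $y$ is not inside a given cluster, a contiguous part of one of its runs costs $O(1)$, and the whole cluster costs $O(\log n)$. If $y$ is inside, the cluster costs $O(m+\log n)$.*

*Proof.* If an index is exchangeable with $i-1$ earlier ones, the expectation of each of its two terms is at most $\frac1i\sum_{j<i}q^j\le1/(pi)$. Applying this within each level, or within a leaf, gives a).

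b) Order a level by independent uniform times in $[0,1]$, and consider its index with time $\tau$. Each intermediate index of an earlier level contributes the factor $q$ to its term. Each intermediate index of the same level contributes $1-p\tau$ in expectation. Along the line, indexes of the two kinds alternate. On one side of $y$ the first of them is of the same level, and on the other side it is of an earlier level. So the level costs at most
$$\int_0^1(1+q)\sum_{i\ge0}\big(q(1-p\tau)\big)^i\,d\tau=\int_0^1\frac{1+q}{p(1+q\tau)}\,d\tau=\frac{\beta(p)}p.$$

c) Seen from outside the cluster, in either direction, the $i$th index of a part of a run lies behind at least $\lfloor(i-1)/2\rfloor$ earlier indexes of that part. This gives $O(1)$. From inside, a run costs at most $2m$. Use these bounds for the first complete run after the start and for the at most two incomplete runs. Before the rearrangement, each index of the $(a+1)$st complete run is exchangeable with the $am$ indexes of the preceding complete runs. So that run costs $O(1/a)$. $\square$

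Every gap either lies inside a cluster or is adjacent to an index of a leaf. In the second case we say that it belongs to this leaf.

**Lemma 9.** *For every start, the first cycle costs $O(\log^2n)$ if $y$ belongs to a leaf, and $O(m+\log^2n)$ otherwise.*

*Proof.* Let $y$ belong to the leaf with digits $y_1,\dots,y_L$ and ancestors $v_0,\dots,v_{L-1}$. The *initial round*, from the start to the end of the round containing it, costs $O(Lb^2)$. We count visits and packets from the end of the initial round. The remaining direct terms fall into five classes:

1. The packet of the leaf of $y$. It costs $O(b^2)$.
2. The first packet of each $v_j$. These cost at most $Lb\beta(p)/p$ in total.
3. In later packets of $v_j$, the clusters not adjacent to the child $y_{j+1}$. In the $(a+1)$st packet, a cluster separated from $y$ by $i$ other clusters of $v_j$ costs at most $q^{ai}$. The total is $O(1)$ for each $j$.
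4. In later packets of $v_j$, the clusters adjacent to that child. They cost $O(\log n)$ for each $j$.
5. The remainders of the rounds that leave the path of $y$ at $v_j$. At the $a$th visit of $v_j$, such a remainder is separated from $y$ by a cluster from which $a$ indexes have been sent. It costs $q^a\,O(Lb^2)$, so the total is $O(Lb^2)$ for each $j$.

The sum is $O(\log^2n)$.

If $y$ is inside a cluster, each direct term from outside this cluster is at most the corresponding term for one of the two gaps at its ends. These gaps belong to leaves. The cluster itself is covered by Lemma 8c. Finally, for any $y$, the wrapping terms add up to at most $M^+(0)+M^-(n)$, and the gaps $0$ and $n$ belong to leaves. $\square$

Let $g=\lceil2(\ln n)/p\rceil$. Terms with $N_t^\pm(y)\ge g$ add up to at most $2/n$, and we call them *negligible*. Let $s_1,\dots,s_L$ be the digits of the initial round. Call the pair of the gap and the start *good* if $y$ belongs to a leaf and, for every $j$, the residues $0$, $y_j$, $s_j$ are at pairwise distance at least $2g$ in $\mathbb Z_m$.

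A uniform gap lies inside a cluster with probability at most $L/m^2$. Each leaf and each initial round has probability $O(m^{-L})$. So the other pairs that are not good have probability $O(Lg/m)$. Since $m$ exceeds every fixed power of $\log n$, Lemma 9 shows that all pairs that are not good contribute $o(1)$ to the expectation of $M^\circ$.

For a good pair we improve four of the estimates.

- *The initial round.* Its first two packets, of which the first may be incomplete, cost $O(b^2)$. The rest of the round is enclosed on each side by $g$ indexes of the second packet. The gap $y$ lies outside this enclosure, because $y_1\ne s_1$. So the rest is negligible.
- *Class 4.* For $j<L-1$, one of the first $m$ visits of $v_j$ continues to $v_{j+1}$. The packet sent there encloses $y$ by $g$ indexes on each side, and afterwards the clusters of $v_j$ are negligible. For $j=L-1$, a cluster has only $m$ indexes. In both cases at most two parts of runs matter in each adjacent cluster. The cost is $O(1)$ for each $j$.
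- *Class 5.* Visits with $a\ge g$ are negligible. A visit with $a<g$ continues to the child $s_{j+1}+a-1$ or $s_{j+1}+a$ modulo $m$. At least $g$ clusters separate this child from $y_{j+1}$, and each of them has just sent an index. So these visits are negligible too.
- *Wrapping terms after the initial round.* The first packet of the root costs $O(b^2)$. It puts $g$ indexes on each side of $y$, so all later wrapping terms are negligible.

Thus a good pair costs at most $Lb\beta(p)/p+O(L+b^2)$. Since $Lb\le\log_2n$ and $L+b^2=O((\log n)^{2/3})$, the theorem follows. $\square$

## 6 Implementation issues

Rotated RBO needs one more $k$-bit parameter, the offset $\omega$, which the receiver must know along with $k$ and the slot number. The receiver wakes up in slot $t$ when $\operatorname{rev}_k(t)$ lies in $[[\mathrm{lb}-\omega,\mathrm{ub}-\omega]]$ modulo $n$. This set is a union of at most two intervals. So the next wake-up is found by at most two calls of the procedure $\operatorname{nsi}$ from [2], in $O(k)$ operations on a constant number of $k$-bit variables.

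The schedule of Section 5 serves to show that Theorem 1 is nearly tight for every fixed $p$. It requires a large shared random permutation and very large $n$, and is not proposed for practical use.
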